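# Relaxation Rates of the Brownian Banded Matrix Process for Finite-Range Coulomb Gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Kumar and Puri obtained finite-range Coulomb gases from a Brownian matrix process whose increment has bandwidth $d$ in the current eigenbasis. We ask how fast this process relaxes, eigenvectors included. For Hermitian matrices with harmonic binding and $\beta=1,2,4$, we prove that the spectral gap equals that of Dyson's unbanded process, for every $d\ge1$ and every dimension $N$. For circular ensembles without external potential, the gap of the spacing dynamics is exactly $d+1/\beta-1/(\beta N)$, for real $\beta\ge1$ and $N\ge2(\beta d+1)$. For $\beta=1,2,4$, the gap of the whole circular matrix process is $(1-o(1))(d+1/\beta)$ as $N/d\to\infty$.

*Introduction.*—Dyson's Brownian motion [1] drives a matrix to equilibrium by adding noise to all of its entries. Pandey, Kumar and Puri [2] kept only the entries within distance $d$ of the diagonal, in the basis of ordered eigenvectors. The eigenvalues then form a finite-range Coulomb gas (FRCG), in which each level repels $d$ neighbors on either side. The equilibrium statistics of these gases are studied in [2–4]. The matrix process itself, proposed in [2] as a tool for eigenvectors, seems not to have been analyzed.

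In this Letter we ask whether banding the noise slows the relaxation. One would expect it to. Only $O(Nd)$ of the order $N^2$ directions receive noise, and an eigenvector mixes directly only with its spectral neighbors. Convexity arguments are unavailable, since the diffusion is degenerate and its equilibrium density on matrices is not log-concave. Nevertheless, for harmonic binding we show that the spectral gap does not change at all.

For the eigenvalues alone on the line, the gap follows from convexity; see Chafaï and Lehec [5]. On the circle, the eigenvalue generator is conjugate to the Hamiltonian of Jain and Khare [6] and its range-$d$ extension [7]. A few excited states are found in [7], but none is shown to be the lowest. For eigenvectors, the nearest results are Aldous' spectral gap identity for random transpositions, proved by Caputo, Liggett and Richthammer [8], and its analogues for random rotations and energy exchanges [9,10]. These concern fixed rates. Here the rates are singular functions of the moving eigenvalues, and that motion contributes to the exact answer.

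We use the correlation operator of Carlen, Carvalho and Loss [11] and Caputo's reduction to three sites [12], both devised for Kac's walk. The idea of following derivatives along the group was suggested by Oliveira's coupling [13]. The new ingredients are a three-level inequality which balances the rotation of eigenvectors against the Coulomb force, and a sharp Wirtinger inequality for the circular gas.

*Banded matrix process.*—Let $\beta=1,2,4$. Let $P=(P_1,\dots,P_N)$ be a frame of orthogonal rank-one projections over the reals, complex numbers or quaternions, respectively. In the linear case $H=\sum x_jP_j$, with $x_1<\dots<x_N$. In the circular case $U=\sum e^{ix_j}P_j$, with $x_1<\dots<x_N<x_1+2\pi$.

Put $a_{jk}=1$ if $1\le|j-k|\le d$, and $a_{jk}=0$ otherwise, using cyclic distance on the circle. Pairs with $a_{jk}=1$ are called *bonds*. In the eigenbasis, the self-adjoint noise $M$ has independent isotropic Gaussian entries, of variance $2/\beta$ on the diagonal and $a_{jk}$ off it. The updates are
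$$H\to H+\sqrt{\delta\tau}\,M-V'(H)\,\delta\tau,\qquad U\to U^{1/2}e^{i\sqrt{\delta\tau}M}U^{1/2}.$$
For $\beta=2$ the second is equal in law to Eq. (3) of [2].

Set $t(x)=1/x$ on the line and $t(x)=\frac12\cot(x/2)$ on the circle. Then $c=-t'$ equals $t^2$ and $t^2+\frac14$, respectively. Write $t_{jk}=t(x_j-x_k)$, $c_{jk}=c(x_j-x_k)$ and $b_j=\sum_ka_{jk}t_{jk}$. The FRCG potential $W$ is given by $-\partial_jW=b_j-V'(x_j)$, with $V=0$ on the circle. Second-order perturbation theory, as in [1,14], gives the generator
$$L=L_0-\sum_{j<k}a_{jk}c_{jk}D_{jk},\qquad L_0=\beta^{-1}\Delta-\nabla W\cdot\nabla. \tag{1}$$
Fixing all projections except $P_j,P_k$ leaves a sphere $S^\beta$. The operator $D_{jk}$ is $2/\beta$ times the nonnegative Laplacian of this unit sphere, so that $D_{jk}P_j=P_j-P_k$.

In equilibrium the levels have density proportional to $e^{-\beta W}$, and the frame is independent of them and Haar distributed. We write $\mathbb E$ for the average over levels, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the real $L^2$ product and norm on frames. We define the process by closing the form
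$$\mathcal E(F)=\mathbb E\Big[\beta^{-1}\sum_j\|\partial_jF\|^2+\sum_{j<k}a_{jk}c_{jk}\langle F,D_{jk}F\rangle\Big] \tag{2}$$
from smooth functions with compact support in the open chamber of levels. The gap $\lambda$ is the largest constant for which $\mathcal E(F)\ge\lambda\operatorname{Var}F$.

The density vanishes at least linearly at collisions. Logarithmic cutoffs in the spacings, together with a cutoff at infinity on the line, therefore give compactly supported $\chi_n\to1$ with
$$0\le\chi_n\le1,\qquad\mathbb E|\nabla\chi_n|^2\to0. \tag{3}$$
Thus constants and matrix entries belong to the domain of (2), and the process is conservative.

On the circle, the mean angle $\bar x$ is an independent Brownian motion with generator $(\beta N)^{-1}\partial^2$. Removing it leaves the *reduced process*. Its levels lie in the simplex $\Omega$ on which $\sum x_j=0$, and are equivalent to the $N$ labelled spacings. We extend functions on $\Omega$ by translation invariance.

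*Relaxation rates.*—Let $\xi=\beta d+1$, as in [2], and put
$$\gamma=\xi/\beta,\qquad\gamma_N=\gamma-1/(\beta N).$$

**Theorem 1.** *Consider the linear process with $\beta=1,2,4$, $N\ge2$, $d\ge1$, and $V$ smooth with $V''\ge\kappa>0$. Then $\lambda\ge\kappa$, with equality for $V=\kappa x^2/2$. The same holds for every nonnegative, nonincreasing profile $a_{jk}=a(|j-k|)$ with $a(1)=1$.*

The last sentence includes the non-integer ranges $d\ge1$ of [2]. For a sharp band, the theorem says that
$$\operatorname{Var}f(H)\le\frac1{\beta\kappa}\,\overline{\sum_{|j-k|\le d}|(\nabla f)_{jk}|^2}.$$
The bar is the equilibrium average, and the gradient is written in the eigenbasis of $H$.

**Theorem 2.** *On the circle, let $\beta\ge1$ be real, $d\ge1$ an integer and $N\ge2\xi$. The gap of $L_0$ on $\Omega$ is exactly $\gamma_N$. It is attained by $\sum_je^{i(x_j-\bar x)}$.*

**Theorem 3.** *Let $\beta=1,2,4$ and $\epsilon>0$. There is $n_\epsilon$ such that, for all integers $d\ge1$ and $N\ge n_\epsilon d$, the gap of the circular matrix process satisfies $(1-\epsilon)\gamma\le\lambda\le\gamma$.*

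The upper bounds follow directly from (1), which gives $LH=-\kappa H$ for harmonic binding, and $LU=-\gamma U$. Removing the factor $e^{i\bar x}$ changes $\gamma$ to $\gamma_N$. The rest of the Letter proves the lower bounds.

*Three-level inequalities.*—The eigenvalues of $D_{jk}$ are $2\ell(\ell+\beta-1)/\beta$, for $\ell=0,1,\dots$. The exchange $\sigma_{jk}$ of $P_j$ and $P_k$ is the antipodal map of the sphere, and acts as $(-1)^\ell$. Let $Q_{jk}$ project onto $\ell\ge1$. These three operators commute, and
$$D_{jk}\ge2Q_{jk}\ge1-\sigma_{jk},\qquad D_{jk}^2\ge2D_{jk}. \tag{4}$$

For a set $I$ of indices, $\sum_{j<k\in I}D_{jk}$ is a multiple of the Casimir operator of the group rotating the eigenvectors in $I$. It commutes with $D_{jk}$ and $\sigma_{jk}$ for $j,k\in I$. In particular, $C=\sum_{j<k}D_{jk}$ is a Laplacian on the compact connected manifold of frames. The form (2) splits over its finite-dimensional eigenspaces $\mathcal V$, and $C=0$ corresponds to functions of the levels alone.

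For $I=\{i,j,l\}$, let $Q_I$ project onto the orthogonal complement of the common kernel of $Q_{ij},Q_{il},Q_{jl}$. Then
$$Q_{il}+Q_{jl}\ge\tfrac12Q_I,\qquad Q_{ij}+Q_{il}+Q_{jl}\ge\tfrac54Q_I. \tag{5}$$
To prove this we follow [11]. Fix the other projections, so that $1-Q_{ij}$ is conditional expectation given $P_l$. Let $K$ average a function of a line in three-space over the orthogonal lines. For a unit vector $v$ and $y=|P_lv|^2$, the beta integral gives
$$Ky^n=\frac{(\beta/2)_n}{(\beta)_n}(1-y)^n .$$
As $v$ varies, polynomials in $y$ span a dense subspace. Hence the eigenvalues of $K$ are $(-1)^n(\beta/2)_n/(\beta)_n$, and $-\frac12\le K\le\frac38$ on mean-zero functions.

On such functions, the sum of two conditional expectations has the nonzero spectrum of $1\pm K$, and so is at most $\frac32$. The sum of three has that of $1+2K$ and $1-K$, and so is at most $\frac74$. This proves (5).

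Now put $g_{kl}=\langle F,D_{kl}F\rangle^{1/2}$ and $S=D_{il}+D_{jl}$. We claim that
$$m_{ij,l}:=\langle F,D_{ij}SF\rangle\ge\max\{g_{ij}^2,\ (g_{il}-g_{jl})^2\}. \tag{6}$$
The operator $S$ commutes with $D_{ij}$ and $\sigma_{ij}$. By (4) and (5), $S\ge Q_I\ge Q_{ij}$, which gives the first bound. For the second, use $D_{ij}S\ge(1-\sigma_{ij})S$. Since $\sigma_{ij}D_{il}\sigma_{ij}=D_{jl}$, the Cauchy–Schwarz inequality bounds each of $\langle F,D_{il}\sigma_{ij}F\rangle$ and $\langle F,D_{jl}\sigma_{ij}F\rangle$ by $g_{il}g_{jl}$.

We also need an inequality for the motion of the levels. For a smooth, compactly supported, vector-valued $\Phi$, expand $\mathbb E\|\partial_k\Phi-t_{kl}\Phi\|^2\ge0$ and integrate by parts:
$$\beta^{-1}\mathbb E\|\partial_k\Phi\|^2\ge\mathbb E\big[\big(t_{kl}\partial_kW+\beta^{-1}(c_{kl}-t_{kl}^2)\big)\|\Phi\|^2\big].$$
Apply this to any family $\Phi_{kl}=\Phi_{lk}$, with $g_{kl}=\|\Phi_{kl}\|$, and sum over $k\neq l$. We obtain
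$$\beta^{-1}\mathbb E\sum_{k\ne l}\|\partial_k\Phi_{kl}\|^2\ge\mathbb E\Big[\kappa\sum_{k<l}g_{kl}^2-\sum_{i<j}a_{ij}\Big(2t_{ij}^2g_{ij}^2+\sum_{l\ne i,j}A_{ij,l}\Big)\Big], \tag{7}$$
where $A_{ij,l}=t_{ij}t_{il}g_{il}^2+t_{ji}t_{jl}g_{jl}^2$. On the circle, (7) holds with $\kappa$ replaced by $1/(2\beta)$.

*Exact result for linear ensembles.*—We prove Theorem 1. For $C=0$, the bound is the Brascamp–Lieb Poincaré inequality $\operatorname{Var}f\le(\beta\kappa)^{-1}\mathbb E|\nabla f|^2$. This holds because $W''\ge\kappa$ on a convex chamber; see [5, Sec. 3.1].

Let $F$ be smooth and compactly supported, with values in an eigenspace on which $C>0$. Products $D_{ij}D_{kl}$ over disjoint pairs are nonnegative. Hence (4) gives
$$C\langle F,D_{ij}F\rangle\ge2g_{ij}^2+\sum_{l\ne i,j}m_{ij,l}.$$
With $\Phi_{kl}=D_{kl}^{1/2}F$, we also have $C\|\partial_kF\|^2\ge\sum_{l\neq k}\|\partial_k\Phi_{kl}\|^2$ and $\sum_{k<l}g_{kl}^2=C\|F\|^2$. Insert these bounds and (7) in (2). The two-level terms cancel, leaving
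$$C\big(\mathcal E(F)-\kappa\,\mathbb E\|F\|^2\big)\ge\mathbb E\sum_{i<j}\sum_{l\ne i,j}w_{ij}B_{ij,l}. \tag{8}$$
Here $w_{ij}=a_{ij}c_{ij}$, and
$$B_{ij,l}=m_{ij,l}-(1-\rho)g_{il}^2-(1-\rho^{-1})g_{jl}^2,\qquad\rho=\frac{x_j-x_l}{x_i-x_l}.$$

If $l$ is not between $i$ and $j$, then $\rho>0$. The second bound in (6) then gives
$$B_{ij,l}\ge\rho g_{il}^2+\rho^{-1}g_{jl}^2-2g_{il}g_{jl}\ge0.$$
In the sum of the three $B$'s belonging to a triple, the explicit coefficient of $g_{il}^2$ is
$$-\frac{x_i-x_j}{x_i-x_l}-\frac{x_l-x_j}{x_l-x_i}=-1.$$
That sum is therefore nonnegative, by the first bound in (6).

A triple $p<q<r$ contributes to (8) the amount
$$(w_{pq}-w_{pr})B_{pq,r}+(w_{qr}-w_{pr})B_{qr,p}+w_{pr}(B_{pq,r}+B_{qr,p}+B_{pr,q}).$$
Both $a$ and $c$ are nonincreasing with distance, so all three terms are nonnegative. This proves Theorem 1. ∎

*A Wirtinger inequality for the circular gas.*—Assume the hypotheses of Theorem 2. Let $F:\Omega\to\mathbb R^N$ be smooth and compactly supported, with $\sum F_k=0$, and put $J_{kl}=\partial_kF_l$. We prove
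$$\mathcal E_1(F):=\mathbb E\big[\beta^{-1}|J|^2+F\cdot W''F\big]\ge\gamma_N\,\mathbb E|F|^2. \tag{9}$$
Here $F\cdot W''F=\sum_{j<k}a_{jk}c_{jk}(F_j-F_k)^2$. Norms and dot products of matrices are entrywise.

We begin with a four-point identity. For a smooth periodic $f$, define the smooth functions $G(x,y)=(f(x)-f(y))^2$ and $\Gamma(x,y)=t(x-y)G(x,y)$. For a chord $e=\{x,y\}$ put
$$\mu_e\phi=\tfrac12(\phi(x)+\phi(y)),\quad\delta_e\phi=t(x-y)(\phi(x)-\phi(y)),\quad q_e=c(x-y)G(x,y).$$
For a degenerate chord $\{x,x\}$ these become $\phi(x)$, $\phi'(x)$ and $f'(x)^2$. Define
$$\Psi(e,e')=q_e+q_{e'}-(\mu_e\otimes\mu_{e'}+\delta_e\otimes\delta_{e'})G-2(\delta_e\otimes\mu_{e'}+\delta_{e'}\otimes\mu_e)\Gamma.$$
For $e=\{y_1,y_2\}$ and $e'=\{y_3,y_4\}$, let $s_{pq}=2\sin\frac{y_p-y_q}2$ and $\omega_p=1/\prod_{q\ne p}s_{pq}$. Then
$$\Psi(e,e')=s_{13}s_{14}s_{23}s_{24}\,\Theta^2,\qquad\Theta=\sum_{p=1}^4\omega_pf(y_p). \tag{10}$$

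Indeed, up to a phase, $\Theta$ is the third divided difference of $zf$ in the variable $z=e^{iy}$. So it stays bounded when points merge, and $\sum\omega_p=0$. Thus $\Theta^2=-\sum_{p<q}\omega_p\omega_qG_{pq}$. On the right of (10), the coefficient of $G_{12}$ is $s_{12}^{-2}=c_{12}$. By the addition formula for the sine, that of $G_{13}$ is
$$\frac{s_{24}}{s_{21}s_{13}s_{34}}=-\tfrac14-t_{12}t_{13}-t_{34}t_{31}-t_{12}t_{34}.$$
Both agree with $\Psi$, and the other coefficients follow by symmetry.

By (10), $\Psi\ge0$ unless the chords cross at an interior point. Suppose four levels $1,2,3,4$ are in cyclic order and $\{1,3\},\{2,4\}$ are bonds. The arc of the first bond contains $2$ or $4$, and that of the second contains $1$ or $3$. Any two levels on the arc of a bond also form a bond. So in each case at least one noncrossing pairing consists of two bonds. By Ptolemy's relation $|s_{13}s_{24}|=|s_{12}s_{34}|+|s_{14}s_{23}|$, its contribution outweighs that of the crossing pair.

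Now give weight $1$ to each of the $Nd$ bonds and weight $1/\beta$ to each chord $\{x_k,x_k\}$. The total weight is $N\gamma$. The weighted sums of $\mu_e\phi$ and $\delta_e\phi$ are
$$\gamma\sum_k\phi(x_k)\qquad\text{and}\qquad\delta\phi=\sum_k\big[b_k\phi(x_k)+\beta^{-1}\phi'(x_k)\big].$$
At each configuration choose $f$ with $f(x_k)=F_k$ and $f'(x_k)=v_k$, where the slopes $v_k$ will be fixed below. For $k\ne l$ put
$$h_{kl}=t_{kl}(F_k-F_l),\qquad\zeta_{kl}=2h_{kl}-v_k-v_l,$$
and put $\zeta_{kk}=0$. Direct expansion gives $\Psi=\zeta_{kl}^2$ for two degenerate chords. Summing $\Psi/2$ over all weighted ordered pairs of chords, we find
$$N\gamma\big(F\cdot W''F+\beta^{-1}|v|^2\big)-N\gamma^2|F|^2+(\delta f)^2-2\gamma X\ge\frac{|\zeta|^2}{2\beta^2}, \tag{11}$$
where
$$X=\sum_l\delta\,\Gamma(\cdot,x_l)=\beta^{-1}|v|^2+\sum_{k\ne l}\big[b_k\Gamma_{kl}+\beta^{-1}(2h_{kl}v_k-c_{kl}G_{kl})\big].$$
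Integrating $b_k\Gamma_{kl}=b_kt_{kl}(F_k-F_l)^2$ by parts gives
$$\beta\,\mathbb EX=\mathbb E\Big[|v|^2+2\sum_{k\ne l}h_{kl}(v_k-J_{kk}+J_{kl})\Big]. \tag{12}$$

We now fix the slopes. The matrix $J$ has zero row and column sums. Let $\Pi$ project onto zero-sum vectors, and let $\bar v$ be the mean of $v$. Choose $v$ to solve $(1-2/N)v_k+\bar v/N=J_{kk}$. Then $r=J-\Pi\operatorname{diag}(v)\Pi$ has zero diagonal, and zero row and column sums. It follows that
$$|J|^2=(1-2/N)|v|^2+\bar v^2+|r|^2,$$
$$v_k-J_{kk}+J_{kl}=(v_k-v_l)/N+r_{kl}\quad(k\ne l),$$
$$\delta f=Z+\bar v/\beta,\qquad Z=b\cdot F+\beta^{-1}\operatorname{tr}J.$$
Since $h$ is symmetric, (12) becomes $\beta\,\mathbb EX=\mathbb E[|v|^2+\zeta\cdot r]$. With $u=\bar v/\beta$, averaging (11) yields
$$N\gamma\big(\mathcal E_1-\gamma\,\mathbb E|F|^2\big)\ge\mathbb E\big[N\xi u^2-(Z+u)^2\big]+\beta^{-2}\,\mathbb E\big[N\xi|r|^2+2\xi\,\zeta\cdot r+\tfrac12|\zeta|^2\big].$$
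The last bracket is nonnegative because $N\ge2\xi$. The first is at least $-Z^2N\xi/(N\xi-1)$. Two integrations by parts give
$$\mathbb EZ^2=\mathbb E\big[\beta^{-2}\operatorname{tr}J^2+\beta^{-1}F\cdot W''F\big]\le\mathcal E_1/\beta.$$
Therefore $\mathcal E_1\,N\xi/(N\xi-1)\ge\gamma\,\mathbb E|F|^2$, which is (9).

*Exact result for circular spacings.*—We deduce Theorem 2 by differentiating the generator, in the manner of Helffer and Sjöstrand [15]. Let $\phi\in C_c^\infty(\Omega)$ and $\psi=(1-L_0)^{-1}\phi$. The function $\psi$ is smooth in $\Omega$. Since $W$ is convex, the distance between two trajectories driven by the same noise does not increase. Hence $F=\nabla\psi$ is bounded.

This $F$ has zero sum and satisfies $(1-L_0+W'')F=\nabla\phi$. Testing against $\chi_n^2F$ gives
$$\mathbb E|\chi_nF|^2+\mathcal E_1(\chi_nF)=\mathbb E\big[\chi_n^2F\cdot\nabla\phi+\beta^{-1}|\nabla\chi_n|^2|F|^2\big].$$
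By (3), (9) and the Cauchy–Schwarz inequality,
$$\mathbb E|\nabla\psi|^2\le(1+\gamma_N)^{-2}\,\mathbb E|\nabla\phi|^2.$$
This extends by density to every $\phi$ in the form domain. By the spectral theorem, $-L_0$ has no spectrum in $(0,\gamma_N)$. Its kernel consists of the constants, so Theorem 2 follows. ∎

*Circular matrix process for $d\ll N$.*—We first treat the reduced process. Theorem 2 covers $C=0$, so let $F$ be smooth and compactly supported with values in an eigenspace $\mathcal V$ on which $C>0$. Fix $0<\eta\le1$. In the first two steps we assume that, on the support of $F$, the arc of every bond has length at most $\eta$.

*Step 1: components not symmetric in the frame.* Replace $D_{jk}$ by $1-\sigma_{jk}$ in (2), and call the result $\mathcal E_\sigma$. By (4), $\mathcal E\ge\mathcal E_\sigma$. The form $\mathcal E_\sigma$ splits over the irreducible representations of $S_N$ in $\mathcal V$. Consider one whose Young diagram has $m$ boxes below the first row. For $m=1$ the form is $\mathcal E_1$, and (9) applies.

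For $m\ge2$, take $\Phi_{kl}=(1-\sigma_{kl})^{1/2}F$ and $g_{kl}=\|\Phi_{kl}\|$. The numbers $g_{ij},g_{il},g_{jl}$ are the sides of a Euclidean triangle, possibly degenerate. This is clear in each of the three irreducible representations of $S_3$, and it is preserved by orthogonal sums. Put $T_{ij,l}=c_{ij}g_{ij}^2-A_{ij,l}$.

Suppose that $l$ lies outside the arc of the bond $\{i,j\}$, and let $2\varphi\le\eta$ be the length of that arc. With $\rho=\big|\sin\frac{x_j-x_l}2\big/\sin\frac{x_i-x_l}2\big|$, the addition formula gives
$$4\sin^2\!\varphi\;T_{ij,l}=g_{ij}^2+\cos\varphi\,(\rho g_{il}^2+\rho^{-1}g_{jl}^2)-\cos^2\!\varphi\,(g_{il}^2+g_{jl}^2).$$
Since $g_{ij}\ge|g_{il}-g_{jl}|$, the right side is at least $\sin^2\!\varphi\,(g_{il}^2+g_{jl}^2)-2(1-\cos\varphi)g_{il}g_{jl}$. Hence
$$T_{ij,l}\ge\nu\,(g_{il}^2+g_{jl}^2),\qquad\nu=\frac{\cos(\eta/2)}{4(1+\cos(\eta/2))}\le\frac18. \tag{13}$$

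If $l$ lies inside the arc, all three pairs are bonds. Label the levels $1,2,3$. The sum of their three $T$'s is
$$\tfrac14(g_{12}^2+g_{23}^2+g_{31}^2)+(t_{12}+t_{23}+t_{31})(t_{12}g_{12}^2+t_{23}g_{23}^2+t_{31}g_{31}^2).$$
Regard the last factor as a quadratic form in two side vectors of the triangle. Its determinant is $t_{12}t_{23}+t_{23}t_{31}+t_{31}t_{12}=\frac14$, so it is definite. It takes each of the three pairwise sums of the $t$'s as a value, so its sign is that of $t_{12}+t_{23}+t_{31}$. The product is therefore nonnegative, and (13) holds after summation over the triple.

Each $g_{kl}^2$ occurs $4d-2a_{kl}$ times in the sum of (13) over bonds and third levels. Using (7) and $c-t^2=\frac14$, we obtain
$$\mathbb E\Big[\beta^{-1}\sum_{k\ne l}\|\partial_k\Phi_{kl}\|^2+N\sum_{i<j}a_{ij}c_{ij}g_{ij}^2\Big]\ge4\nu\gamma\,\mathbb E\sum_{k<l}g_{kl}^2. \tag{14}$$

We use two standard facts [16]. The eigenvalues of $\sum_{l\ne k}\sigma_{kl}$ are contents (column minus row) of boxes of the diagram, and $\sum_{k<l}\sigma_{kl}$ acts as the sum of all contents. The first fact gives $\sum_{l\ne k}(1-\sigma_{kl})\le N-1+m$. So the left side of (14) is at most $(N-1+m)\mathcal E_\sigma(F)$.

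The sum of the contents is at most $\binom{N-m}2+\binom m2-m$, and also at most $N(N-m-1)/2$. Therefore
$$\sum_{k<l}g_{kl}^2\ge\max\{m(N-m+1),\,Nm/2\}\,\|F\|^2.$$
Use the first bound for $2\le m\le7$ and the second for $m\ge8$. Together with the case $m=1$, this gives for general $F$
$$\mathcal E(F)\ge\alpha\gamma\,\mathbb E\big(\|F\|^2-\|F_0\|^2\big),\qquad\alpha=8\nu\,\frac{N-1}{N+6}, \tag{15}$$
where $F_0$ is the $S_N$-invariant part of $F$.

*Step 2: the symmetric component.* Let $\Sigma=\sum_{j<k}Q_{jk}$, and let $\Sigma_I$ be the same sum within a triple $I$. As in [12], dropping products over disjoint pairs and using (5) gives
$$\Sigma^2\ge\Sigma+\sum_I(\Sigma_I^2-\Sigma_I)\ge\tfrac14(N+2)\,\Sigma.$$
Thus $\Sigma\ge(N+2)/4$ on $\mathcal V$.

Fix a large integer $R_0$, put $R=\max(d,R_0)$, and take $N>2R$. Let $Y$ be the sum of the $Q_{jk}$ over the $NR$ pairs at cyclic distance at most $R$. Its average over $S_N$ is $\bar Y=2R\Sigma/(N-1)\ge R/2$.

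The vector $v=\bar Y^{-1}F_0$ is $S_N$-invariant. So the Gram matrix of the vectors $Q_{jk}v$ commutes with $S_N$ and has a constant diagonal $q$. Moreover,
$$\langle v,Yv\rangle=\langle v,\bar Yv\rangle=NRq\le2\|F_0\|^2/R.$$

The coefficients of $Y-\bar Y$ have zero sum at each index, and squared norm at most $NR$. Arrays on pairs with zero sum at each index form an irreducible representation of dimension $N(N-3)/2$. On this space the Gram form is a scalar. Comparison with the trace bounds that scalar by $q(N-1)/(N-3)\le3q$. Hence $\|(Y-\bar Y)v\|^2\le3NRq$.

Now write $\|F_0\|^2=\langle Yv,F\rangle+\langle(\bar Y-Y)v,F\rangle$. The Cauchy–Schwarz inequality gives
$$\|F_0\|^2\le\frac4R\big(\langle F,YF\rangle+3\|F\|^2\big). \tag{16}$$

Iterating the first inequality in (5) gives $Q_{j,j+n}\le2^n\sum_{i=j}^{j+n-1}Q_{i,i+1}$. Also $c_{jk}\ge\eta^{-2}$ on bonds. Whether $R=d$ or $R=R_0$, it follows that
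$$\mathbb E\langle F,YF\rangle\le R_0^22^{R_0}\eta^2\,\mathcal E(F).$$
Since $\gamma\le2d\le2R$, inequalities (15) and (16) yield
$$\big(1+8R_0^22^{R_0}\eta^2\big)\,\mathcal E(F)\ge\alpha\,(1-12/R_0)\,\gamma\,\mathbb E\|F\|^2.$$
Choose $R_0$ large and then $\eta$ small, in terms of $\epsilon$. For $N/d$ large we obtain
$$\mathcal E(F)\ge(1-\epsilon/2)\,\gamma\,\mathbb E\|F\|^2. \tag{17}$$

*Step 3: removing the restriction on arcs.* Rotating all levels by $2\pi/N$ and relabelling cyclically preserves $\Omega$ and its measure. Hence $p_n=N^{-1}\sum_je^{inx_j}$ has mean zero for $0<n<N$. Theorem 2 then gives $\mathbb E|p_n|^2\le n^2/N$.

Put $y=\sum_{n=1}^{n_0}|p_n|^2$. The Erdős–Turán inequality bounds the discrepancy of the levels by a constant times $1/n_0+\sum_{n\le n_0}|p_n|/n$. So there are $n_0$ and $y_0>0$, depending only on $\eta$, such that $y\le2y_0$ forces every open arc of length $\eta$ to contain more than $\eta N/10$ levels. If $N\ge10d/\eta$, all bond arcs are then shorter than $\eta$. Both $\mathbb P(y>y_0)$ and $|\nabla y|^2$ are $O_\eta(1/N)$.

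Choose smooth functions $\chi,\chi'$ of $y$ with $\chi^2+\chi'^2=1$, such that $\chi=0$ for $y\ge2y_0$ and $\chi'=0$ for $y\le y_0$. The product rule gives the usual localization formula
$$\mathcal E(F)=\mathcal E(\chi F)+\mathcal E(\chi'F)-\beta^{-1}\mathbb E\big[(|\nabla\chi|^2+|\nabla\chi'|^2)\|F\|^2\big].$$
The first term obeys (17), and the last is $O_\eta(1/N)\,\mathbb E\|F\|^2$. For the middle term, apply Theorem 2 to the scalar function $\|\chi'F\|$:
$$\mathcal E(\chi'F)\ge\gamma_N\operatorname{Var}\|\chi'F\|\ge\gamma_N\big(1-\mathbb P(y>y_0)\big)\,\mathbb E\|\chi'F\|^2.$$
No constant depends on $\mathcal V$. The reduced process therefore has gap at least $(1-\epsilon)\gamma$ once $N/d$ is large.

Finally we restore $\bar x$. By the same cyclic symmetry, the conditional mean of a function of $U$ given $\bar x$ has period $2\pi/N$. The motion of $\bar x$ relaxes it at rate at least $N/\beta\ge\gamma$. The reduced gap controls the conditional variance. Adding the two parts of the variance proves Theorem 3. ∎

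*Conclusion.*—For harmonic binding and $\beta=1,2,4$, noise which is tridiagonal in the eigenbasis gives the same spectral gap as Dyson's full noise. On the circle, the parameter $\xi=\beta d+1$, which governs the FRCG number variance in [2], also sets the relaxation rate. For $\beta\ge1$ and $N\ge2\xi$, the state $\sum_je^{ix_j}$ of [7] gives the first excited level of the relative motion in an ordered sector.

The equilibrium eigenvectors are Haar distributed for every $d\ge1$. Any dependence of their one-time statistics on $d$ is therefore transient. For initial laws with square-integrable density relative to equilibrium, the gaps above bound its decay. We have not determined whether the $\epsilon$ in Theorem 3 can be removed at finite $N$.

**References**

[1] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[2] A. Pandey, A. Kumar and S. Puri, arXiv:1710.00059.

[3] A. Pandey, A. Kumar and S. Puri, arXiv:1905.10524.

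[4] E. Bogomolny, U. Gerland and C. Schmit, arXiv:nlin/0011036.

[5] D. Chafaï and J. Lehec, arXiv:1805.00708.

[6] S. R. Jain and A. Khare, Phys. Lett. A **262**, 35 (1999).

[7] T. R. Tummuru, S. R. Jain and A. Khare, arXiv:1609.07928. For the line, see S. M. Pittman, M. Beau, M. Olshanii and A. del Campo, arXiv:1606.00895.

[8] P. Caputo, T. M. Liggett and T. Richthammer, J. Amer. Math. Soc. **23**, 831 (2010).

[9] G. Alon and D. Puder, arXiv:2603.00353.

[10] P. Caputo, M. Quattropani and F. Sau, arXiv:2609.10450.

[11] E. A. Carlen, M. C. Carvalho and M. Loss, Acta Math. **191**, 1 (2003).

[12] P. Caputo, ALEA **4**, 205 (2008).

[13] R. I. Oliveira, Ann. Appl. Probab. **19**, 1200 (2009).

[14] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[15] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[16] A. Okounkov and A. Vershik, Selecta Math. **2**, 581 (1996).
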